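\documentclass[paper=a4, abstract=true, fontsize=11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\leqs}{\leqslant}
\newcommand{\geqs}{\geqslant}
\newcommand{\rn}[2]{\|#1\|_{(#2)}}
\newcommand{\bI}{\mathbf I}
\newcommand{\hI}{\widehat{\mathbf I}}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bW}{\mathbf W}
\newcommand{\bD}{\mathbf D}
\newcommand{\ba}{\mathbf a}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\hrho}{\widehat\rho}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathbb E}

\title{Stable Super-resolution of Non-sparse Sources from a Wide-field Image and Snapshots with Unknown Band-limited Illumination}
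\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a nonnegative source on a periodic field of view from one uniformly illuminated image and $T$ snapshots taken under unknown illumination patterns. The detector has cut-off frequency $\Omega$ and the patterns have cut-off frequency $\kappa\Omega$. No sparsity is assumed, and the reconstruction uses neither approximations of the patterns nor their statistics. For $\kappa<1$ and sufficiently diverse patterns, we prove stable recovery up to any fixed fraction of $(1+\kappa)\Omega$, which is the limit for known patterns. The stability is of H\"older type for all sources of bounded brightness, and of Lipschitz type for those without dark regions. Its constants do not depend on the size of the field of view, and two convex programs give a stable reconstruction. With high probability, $T\gtrsim\log^2\Omega$ Gaussian speckle patterns with unknown, well-conditioned covariances suffice, up to an additive error that decays faster than any power of $\log^2\Omega/T$. For $\kappa\geqs1$ the band limit no longer gives uniqueness. At $\kappa=1$ we show that nonnegativity of the speckle patterns restores mean-square stability for densities bounded above and below, with a number of snapshots independent of the field of view.
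\end{abstract}

\section{Introduction}

This paper concerns the resolution that can be gained by imaging a fixed source under many illumination patterns that are not known. If the detector has cut-off frequency $\Omega$ and the patterns have cut-off frequency $\kappa\Omega$, the snapshots depend on the spectrum of the source up to $(1+\kappa)\Omega$. Structured illumination microscopy extracts this information when the patterns are known \cite{gus}. Liu and Ammari \cite{op} proved the corresponding stability estimates for general sources, with an error proportional to the noise plus the error in the patterns. For unknown patterns, Liu, Yu, Sabet, Pelkmans and Ammari \cite{src} showed that a cluster of $n$ point sources is resolved at separations of order $\sigma^{1/n}/\Omega$, where $\sigma$ is the noise level, provided that the amplitude vectors are incoherent. This guarantee deteriorates as $n$ grows, and it does not cover filaments or continuous densities.

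The case left between these two theories is that of \emph{unknown patterns and a general source}, which is the situation in blind structured illumination microscopy \cite{mudry}. We show that the sparsity assumption of \cite{src} can be traded for a property of the instrument, namely the band limit of the illumination.

\subsection{Our contribution and related work}

We work on a torus of fixed size, so that $\Omega$ is proportional to the number of Rayleigh lengths across the field of view. All our constants are independent of $\Omega$. The source is a nonnegative measure $\mu$, normalized to have peak brightness at most one at the diffraction scale. The data are
\[
Y_t(k)=\mathcal F[I_t\mu](k)+W_t(k),\qquad |k|\leqs\Omega,\quad 0\leqs t\leqs T,
\]
where $I_0=1$ and $W_t$ is noise of level $\sigma$. About $I_1,\dots,I_T$ the reconstruction knows only the cut-off frequency $\kappa\Omega$ and a bound on their size.

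Informally, our main results (Theorems \ref{thm:main}, \ref{thm:convex} and \ref{thm:speckle}) say the following for speckle illumination. Fix $\kappa<1$, a gain $\gamma<1+\kappa$ and an exponent $q$, and let $T\gtrsim\log^2\Omega$. With high probability, simultaneously for all sources, every normalized $\hmu$ that explains the data with some admissible patterns satisfies
\begin{equation}\label{eq:informal}
\|\Phi*(\hmu-\mu)\|_\infty\leqs C\|\Phi\|_1\Big(\sigma^{1/2}+\Big(\frac{\log^2\Omega}{T}\Big)^q\Big)
\end{equation}
for every point spread function $\Phi$ with cut-off frequency $\gamma\Omega$. Two convex programs achieve the same bound with $\sigma^{1/4}$ in place of $\sigma^{1/2}$. If the source has no dark regions, both bounds become linear in $\sigma$, and the patterns themselves are recovered with error $O(\sigma)$. Thus every resolution gain below two is available. The underlying theorems are deterministic and apply to all patterns that satisfy a diversity condition.

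The restriction $\kappa<1$ cannot be removed from these results (Proposition \ref{prop:lower}). The value $\kappa=1$ nevertheless matters, since it models illumination and detection through the same objective. For this case, Theorem \ref{thm:critical} shows that requiring the reconstructed patterns to be nonnegative restores stability for densities bounded above and below. The proof rests on an exact identity which forces the reconstructed patterns to be dark where the true ones are dark.

The closest work on general sources is that of Idier et al.\ \cite{idier}. They assume that the first two moments of the illumination are known. For $\kappa\leqs1$ they prove that the exact mean and covariance of the data determine the source up to frequency $\max(1,2\kappa)\Omega$. Uniqueness from the variance image alone is proved in \cite{rim}. These are identifiability results for exact ensemble statistics. In (\ref{eq:informal}), by contrast, there are finitely many noisy snapshots, each may have its own unknown covariance, and the sampling error of order $T^{-1/2}$ of an empirical covariance does not appear.

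Joint reconstruction of source and patterns was introduced by Mudry et al.\ \cite{mudry}, who assumed that the average illumination is known. A constraint on the Fourier support of the patterns was added in the algorithm of \cite{ayuk}. Labouesse et al.\ \cite{lab} pointed out that the resolving power of joint reconstruction had not been characterized, and gave numerical evidence that it comes from positivity and the zeros of the patterns. Theorem \ref{thm:critical} confirms this mechanism for the band-limited version of the problem. For multi-snapshot subspace methods, which require finitely many point sources, see \cite{li,huang}.

Our first convex program uses the cross relations of multichannel blind deconvolution \cite{xu,hari}. That idea is classical, and a non-asymptotic analysis under a random subspace model is given in \cite{lee}. In one dimension, the classical sufficient condition for exact identification requires a data record three times as long as the channels \cite{abed}, which here means $\kappa\leqs1/3$. The new ingredient is Theorem \ref{thm:cross}, a stability estimate for cross relations that holds for every $\kappa<1$, in every dimension, and for every nonnegative source.

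\subsection{Organization of the paper}

Sections \ref{sec:sub} and \ref{sec:crit} state the results for $\kappa<1$ and $\kappa=1$. Section \ref{sec:cross} develops the stability theory for cross relations. The theorems of Section \ref{sec:sub} are proved in Section \ref{sec:proofs}, and Theorem \ref{thm:critical} is proved in Section \ref{sec:proofcrit}. The appendices contain the proof of Proposition \ref{prop:lower} and the probabilistic estimates that we quote.

\section{Subcritical illumination}\label{sec:sub}

\subsection{Problem setting}

Let $d\geqs1$ and $\Omega\geqs1$. Give $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ its normalized measure $dy$, and identify a function $f$ with the measure $f\,dy$. Write $e_k(y)=e^{ik\cdot y}$ and $\mathcal F[\nu](k)=\int e_k\,d\nu$. Let $\cP_r$ be the space of trigonometric polynomials with frequencies $|k|\leqs r\Omega$. Functions and measures may take vector or matrix values. In that case $|\cdot|$ is the Euclidean or Frobenius norm, and a dot denotes the bilinear product.

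The size of a measure $\nu$ at cut-off frequency $r\Omega$, and its peak brightness, are defined by
\[
\rn{\nu}{r}=\sup\Big\{\Big|\int f\cdot d\nu\Big|:\ f\in\cP_r,\ \|f\|_1\leqs1\Big\},\qquad
[\nu]=\Omega^d\sup_x|\nu|\big(B(x,1/\Omega)\big),
\]
where the balls are open. The seminorm $\rn{\nu}{r}$ increases with $r$ and depends only on the values $\mathcal F[\nu](k)$ with $|k|\leqs r\Omega$. It controls images pointwise, because $\|\Phi*\nu\|_\infty\leqs\|\Phi\|_1\rn{\nu}{r}$ for all scalar $\Phi\in\cP_r$.

The class of sources is
\[
\cM=\{\mu\geqs0:\ [\mu]\leqs1\}.
\]
Every finite nonnegative measure belongs to $\cM$ after a change of intensity units. For $\alpha>0$, we call $\mu$ \emph{$\alpha$-dense} if $\mu(B(x,\frac1{2\Omega}))\geqs\alpha\Omega^{-d}$ for all $x$. This holds, for instance, for a source on a uniform background and for a sufficiently fine array of point sources.

The patterns $I_1,\dots,I_T\in\cP_\kappa$ are real, and $I_0=1$. We collect them in the vector
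\[
\bI=\big(I_0,\ T^{-1/2}I_1,\ \dots,\ T^{-1/2}I_T\big)^\top,
\]
and form $\bY$ and $\bW$ in the same way. The measurements are
\begin{equation}\label{eq:model}
\bY(k)=\mathcal F[\bI\mu](k)+\bW(k),\quad |k|\leqs\Omega,\qquad\text{with}\quad \rn{\bW}{1}\leqs\sigma\leqs1 .
\end{equation}
Here and below, $\bY$ and $\bW$ are identified with the elements of $\cP_1$ that have these Fourier data. The noise bound holds if each noise image is pointwise at most $\sigma/\sqrt2$.

For $K\geqs1$, let $\mathcal I_K$ be the set of $\mathbb R^{T+1}$-valued $\bJ\in\cP_\kappa$ with $J_0=1$ and $\|\bJ\|_\infty\leqs K$. The blind reconstruction problem is
\begin{equation}\label{eq:blind}
\text{find }\ (\hmu,\hI)\in\cM\times\mathcal I_K\quad\text{such that}\quad\rn{\hI\hmu-\bY}{1}\leqs\sigma .
\end{equation}

\subsection{Main results}

Some variety among the patterns is clearly needed. The following condition plays the role that incoherence of the amplitude vectors plays in \cite{src}.

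\begin{defn}\label{def:div}
The patterns are \emph{$(\eta,K,\epsilon)$-diverse} if $\bI\in\mathcal I_K$ and there is a set $G\subset\mathbb Z^d\cap\{|\xi|\leqs\kappa\Omega\}$, containing $0$, with the following properties.
\begin{enumerate}
\item[(i)] Every $\xi\in\mathbb R^d$ with $|\xi|\leqs\kappa\Omega$ is within distance $\eta\Omega$ of $G$.
\item[(ii)] For each $\omega\in G$ there is a $\mathbb C^{T+1}$-valued $\ba_\omega\in\cP_\eta$ such that
\[
\|\ba_\omega\|_\infty\leqs K,\qquad\|\ba_\omega\cdot\bI-e_\omega\|_\infty\leqs\epsilon .
\]
\end{enumerate}
\end{defn}

Thus a net of plane waves can be synthesized from the patterns with slowly varying coefficients. We always take $\ba_0=(1,0,\dots,0)^\top$. The coefficients only have to exist, and no reconstruction below uses them.

\begin{thm}\label{thm:main}
Let $0<\kappa<1$, $0<\eta\leqs(1-\kappa)/15$ and $\gamma=1+\kappa-9\eta$. Let the data (\ref{eq:model}) be generated by $\mu\in\cM$ and by $(\eta,K,\epsilon)$-diverse patterns with $\epsilon\leqs1$. Let $(\hmu,\hI)$ be any solution of (\ref{eq:blind}).
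\begin{enumerate}
\item[(a)] There is $C$, depending only on $d,\kappa,\eta,K$, such that
\[
\rn{\hmu-\mu}{\gamma}\leqs C(\sigma+\epsilon)^{1/2}.
\]
\item[(b)] There are $C$ and $\epsilon_0>0$, depending only on $d,\kappa,\eta,K,\alpha$, such that if $\mu$ is $\alpha$-dense and $\epsilon\leqs\epsilon_0$, then
\[
\|\hI-\bI\|_\infty\leqs C\sigma,\qquad\rn{\hmu-\mu}{\gamma}\leqs C(\sigma+\epsilon).
\]
\end{enumerate}
\end{thm}

The pattern error in (b) does not involve $\epsilon$. Noiseless data therefore determine the patterns exactly, and the blind problem then reduces to the problem with known patterns.

Problem (\ref{eq:blind}) is not convex, but it can be replaced by two convex problems. Write $u\wedge v=uv^\top-vu^\top$, and choose successively
\begin{equation}\label{eq:convex}
\hI\in\operatorname*{argmin}_{\bJ\in\mathcal I_K}\rn{\bJ\wedge\bY}{1-\kappa},\qquad
\hmu\in\operatorname*{argmin}_{\nu\in\cM}\rn{\hI\nu-\bY}{1-3\eta}.
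\end{equation}
Both objectives involve only finitely many Fourier coefficients. Minimizers exist because $\mathcal I_K$ is compact and $\cM$ is weak-$*$ compact.

\begin{thm}\label{thm:convex}
Under the assumptions of Theorem \ref{thm:main} on the parameters and the data, every output of (\ref{eq:convex}) satisfies
\[
\rn{\hmu-\mu}{\gamma}\leqs C(\sigma+\epsilon)^{1/4},
\]
where $C$ depends only on $d,\kappa,\eta,K$. Assertion (b) of Theorem \ref{thm:main} also holds for this output.
\end{thm}

\begin{remark}
The wide-field image removes the ambiguity $(\mu,I_t)\mapsto(\mu/s,sI_t)$ with $s>0$ slowly varying, which is exact whenever the patterns do not fill their allowed band. If $I_1,\dots,I_T$ average to one, the average of the snapshots can serve as $Y_0$.
\end{remark}

\subsection{Examples of diverse patterns}

\textbf{Distorted fringes.} For large $\Omega$, choose $G$ as in Definition \ref{def:div}(i) with $O(\eta^{-d})$ elements. Use the patterns $1+\cos(\omega\cdot y)$ and $1+\sin(\omega\cdot y)$ for $\omega\in G\setminus\{0\}$. Constant coefficients show that they are $(\eta,K,0)$-diverse with $K=\sqrt{2T+5}$, where $T=O(\eta^{-d})$. After arbitrary real distortions in $\cP_\kappa$ of supremum norm at most $\delta$, they are $(\eta,K+\delta,K\delta)$-diverse.

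\medskip\noindent
\textbf{Speckle with unknown statistics.} Let $\Lambda=\{p\in\mathbb Z^d:|p|\leqs\kappa\Omega/2\}$ be the illumination pupil, let $N=\#\Lambda$, and let $\beta\geqs1$. A \emph{$\beta$-speckle} is a random pattern
\begin{equation}\label{eq:speckle}
I=|E|^2,\qquad E=\sum_{p\in\Lambda}z_pe_p,
\end{equation}
where $z$ is a centered circular complex Gaussian vector whose covariance $\Sigma$ has all its eigenvalues in $[\frac1{\beta N},\frac\beta N]$. Stationarity is not assumed, and different snapshots may have different covariances.

\begin{thm}\label{thm:speckle}
Let $0<\kappa,\eta<1$ and $\beta,q\geqs1$. There are $K$ and $C$, depending only on $d,\kappa,\eta,\beta,q$, with the following property. If $\Omega\geqs C$, $T\geqs C\log^2\Omega$, and $I_1,\dots,I_T$ are independent $\beta$-speckles, then with probability at least $1-1/\Omega$ the patterns are $(\eta,K,\epsilon)$-diverse with
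\[
\epsilon=C\Big(\frac{\log^2\Omega}{T}\Big)^q .
\]
\end{thm}

Apply this theorem with $4q$ in place of $q$ and with $\eta=\min\{\frac{1-\kappa}{15},\frac{1+\kappa-\gamma}{9}\}$. Together with Theorems \ref{thm:main} and \ref{thm:convex}, it gives the following result.

\begin{cor}\label{cor:speckle}
Let $0<\kappa<1$, $1<\gamma<1+\kappa$, $\alpha>0$ and $\beta,q\geqs1$. There are $\eta,K,C$, depending only on these numbers and $d$, such that the following holds with probability at least $1-1/\Omega$ for $\Omega\geqs C$ and $T\geqs C\log^2\Omega$ independent $\beta$-speckles. For all $\mu\in\cM$ and all noise satisfying (\ref{eq:model}),
\[
\rn{\hmu-\mu}{\gamma}\leqs C\Big(\sigma^b+\Big(\frac{\log^2\Omega}{T}\Big)^q\Big),
\]
where $b=1/2$ for solutions of (\ref{eq:blind}) and $b=1/4$ for outputs of (\ref{eq:convex}). If $\mu$ is $\alpha$-dense, one may take $b=1$ in both cases.
\end{cor}

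\subsection{Comparison with sparsity-based recovery}

For $\mu=\sum_{j=1}^na_j\delta_{y_j}$, model (\ref{eq:model}) is the multi-snapshot model of \cite{src} with amplitudes $a_{j,t}=a_jI_t(y_j)$. The sufficient condition of \cite{src} for a fixed gain in resolution asks for a noise level exponentially small in $n$. The bounds above do not involve $n$ or the separation of the sources. On the other hand, they control the image at cut-off frequency $\gamma\Omega$, and do not locate individual sources at arbitrarily small separation. We make no claim that the H\"older exponents or the constants are optimal. The constants grow as $\kappa\to1$ or $\gamma\to1+\kappa$.

\subsection{Limits of the resolution gain}

Frequencies above $(1+\kappa)\Omega$ do not enter the data, so the range of $\gamma$ in Corollary \ref{cor:speckle} is optimal up to its endpoint. The next proposition, proved in Appendix \ref{app:lower}, shows that the range of $\kappa$ is optimal as well.

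\begin{prop}\label{prop:lower}
Let $\kappa\geqs1$, and let $\rho,\hrho$ be densities with values in $[\alpha,1]$, $\alpha>0$, whose Fourier coefficients agree for $|k|\leqs\Omega$. For every $T$ and every real $\bI\in\cP_\kappa$ with $I_0=1$, there is a real $\hI\in\cP_\kappa$ with $\widehat I_0=1$ such that
\[
\rn{\hI\hrho-\bI\rho}{1}=0,\qquad\|\hI-\bI\|_2\leqs\alpha^{-1}\|\hrho-\rho\|_\infty\|\bI\|_2 .
\]
\end{prop}

Take $\rho=\frac12$ and $\hrho=\frac12+\delta\cos(k\cdot y)$ with any $|k|>\Omega$. If $\|\bI\|_\infty<K$ and $\delta$ is small enough, then $(\hrho,\hI)$ solves (\ref{eq:blind}) with $\sigma=0$. Hence for $\kappa\geqs1$, problem (\ref{eq:blind}) determines no frequency of this source above $\Omega$, however many snapshots are taken.

\section{Critical illumination}\label{sec:crit}

\subsection{Problem setting}

Now let $\kappa=1$. If the true patterns are strictly positive, then so are the patterns in the last example for small $\delta$. Nonnegativity can therefore help only if the patterns have dark spots, as speckle does. Fix $0<\alpha<1$, and let $\mathcal D_\alpha$ be the set of measurable densities with values in $[\alpha,1]$. We consider the problem
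\begin{equation}\label{eq:positive}
\text{find }\ \hrho\in\mathcal D_\alpha\ \text{ and nonnegative }\ \widehat I_1,\dots,\widehat I_T\in\cP_1\quad\text{such that}\quad\rn{\hI\hrho-\bY}{1}\leqs\sigma,
\end{equation}
where again $\widehat I_0=1$.

\subsection{Main result for nonnegative patterns}

\begin{thm}\label{thm:critical}
Let $\kappa=1$, $0<\alpha,\eta<1$ and $\beta\geqs1$. There is $C$, depending only on $d,\alpha,\eta,\beta$, such that the following holds with probability at least $1-1/T$ for $\Omega\geqs C$ and $T\geqs2$ independent $\beta$-speckles. For every source $\rho\in\mathcal D_\alpha$, all noise satisfying (\ref{eq:model}), and every solution of (\ref{eq:positive}),
\[
\Big(\sum_{|k|\leqs(2-\eta)\Omega}\big|\mathcal F[\hrho-\rho](k)\big|^2\Big)^{1/2}\leqs C\Big(\sigma+\frac{\log T}{\sqrt T}\Big)^{1/4}.
\]
\end{thm}

The number of snapshots needed for a given accuracy is thus independent of the field of view. Unlike Corollary \ref{cor:speckle}, this is a mean-square estimate, and we do not give a convex method for (\ref{eq:positive}).

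\section{Stability theory for cross relations}\label{sec:cross}

In this section $0<\kappa,\eta<1$, and the patterns are $(\eta,K,\epsilon)$-diverse with $\epsilon\leqs1$. The letter $C$ denotes constants that depend only on $d,\kappa,\eta,K$.

\subsection{Notation and preliminaries}

For a Schwartz function $\phi$ on $\mathbb R^d$, put
\[
\tilde\phi(\xi)=\int_{\mathbb R^d}\phi(x)e^{-i\xi\cdot x}dx,\qquad
\phi_\Omega(y)=(2\pi\Omega)^d\sum_{n\in\mathbb Z^d}\phi\big(\Omega(y+2\pi n)\big).
\]
Convolution with $\phi_\Omega$ multiplies $e_k$ by $\tilde\phi(k/\Omega)$, and $\|\phi_\Omega\|_1\leqs\|\phi\|_{L^1(\mathbb R^d)}$.

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $a\in\cP_s$, then $\rn{a\nu}{r}\leqs2\|a\|_\infty\rn{\nu}{r+s}$. Here $a\nu$ may be a scalar multiple, a dot product, a matrix--vector product or a wedge product.
\item[(b)] If $r\leqs3$, then $\rn{\nu}{r}\leqs C[\nu]$.
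\item[(c)] If $\nu\geqs0$, then $[\nu]\leqs C\rn{\nu}{\eta}$.
\end{enumerate}
\end{lem}
\begin{proof}
For (a), move $a$ onto the test function $f\in\cP_r$. The new test function lies in $\cP_{r+s}$ and has modulus at most $2|a||f|$.

For (b), choose an even $\phi$ with $\tilde\phi=1$ on $|\xi|\leqs3$. The decay of $\phi$ gives $|\phi_\Omega|*|\nu|\leqs C[\nu]$. Since $f=\phi_\Omega*f$ for $f\in\cP_3$, we get $\int|f|\,d|\nu|\leqs C[\nu]\|f\|_1$.

For (c), choose $\phi\geqs0$ with $\phi\geqs1$ on the unit ball and with $\tilde\phi$ supported in $|\xi|\leqs\eta$. Then test $\nu$ against the translates of $\phi_\Omega$.
\end{proof}

\begin{lem}\label{lem:glue}
Let $2\eta\leqs r\leqs2$. Every $f\in\cP_{\kappa+r-2\eta}$ is a sum of at most $C$ terms $e_{\omega_j}f_j$, where $\omega_j\in G$, $f_j\in\cP_r$, and $\|f_j\|_p\leqs C\|f\|_p$ for $p=1,\infty$. Consequently,
\[
\rn{\nu}{\kappa+r-2\eta}\leqs C\max_{\omega\in G}\rn{e_\omega\nu}{r}.
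\]
\end{lem}
\begin{proof}
Fix finitely many smooth functions $\tilde\phi^j$, with supports of diameter at most $\eta$, whose sum is one on $|\xi|\leqs3$. Then $f=\sum_j\phi^j_\Omega*f$, and each term satisfies the norm bounds. Let $k$ be a frequency of a nonzero term. It is within $(r-2\eta)\Omega$ of the ball of radius $\kappa\Omega$, hence within $(r-\eta)\Omega$ of some $\omega_j\in G$. All frequencies of that term are then within $r\Omega$ of $\omega_j$. The last assertion follows by decomposing the test function.
\end{proof}

The next lemma is the stability estimate for known patterns. It is a decoding argument in the spirit of \cite[Section 2.3]{op}.

\begin{lem}\label{lem:known}
If $3\eta\leqs r\leqs1$ and $u$ is a scalar measure with $[u]\leqs2$, then
\[
\rn{u}{\kappa+r-3\eta}\leqs C\big(\rn{\bI u}{r}+\epsilon\big).
\]
\end{lem}
\begin{proof}
Write $e_\omega u=\ba_\omega\cdot(\bI u)+(e_\omega-\ba_\omega\cdot\bI)u$. Lemma \ref{lem:basic}(a),(b) gives $\rn{e_\omega u}{r-\eta}\leqs C(\rn{\bI u}{r}+\epsilon)$. Now apply Lemma \ref{lem:glue}.
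\end{proof}

\subsection{The main estimate}

The data reveal the measure $(\bJ\wedge\bI)\mu$ only in the narrow band $|k|\leqs(1-\kappa)\Omega$. The following theorem extends smallness from such a narrow band to a wide one.

\begin{thm}\label{thm:cross}
Let $\nu\in\cM$ and $12\eta\leqs m\leqs1$. Let $\bD\in\cP_\kappa$ be $\mathbb R^{T+1}$-valued with $D_0=0$, and set
\[
\tau=\rn{(\bD\wedge\bI)\nu}{m}+\epsilon\|\bD\|_\infty .
\]
Then
\[
\rn{\bD\nu}{\kappa+m-3\eta}\leqs C\big(\tau\|\bD\|_\infty\big)^{1/2}.
\]
\end{thm}
\begin{proof}
\textbf{Step 1.} For $\omega\in G$, define $h_\omega=e_{-\omega}\,\ba_\omega\cdot\bD$. Then $h_0=0$, $\|h_\omega\|_\infty\leqs K\|\bD\|_\infty$, and $e_\omega h_\omega\in\cP_{\kappa+\eta}$. We have
\[
(\bD\wedge\bI)\ba_\omega=e_\omega(\bD-h_\omega\bI)+(\ba_\omega\cdot\bI-e_\omega)\bD .
\]
By Lemma \ref{lem:basic}(a),(b),
\begin{equation}\label{eq:one}
\rn{e_\omega(\bD-h_\omega\bI)\nu}{m-\eta}\leqs C\tau .
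\end{equation}
For $\xi\in G$, the function $\ba_\xi\cdot(\bD-h_\omega\bI)$ differs from $e_\xi(h_\xi-h_\omega)$ by at most $K\epsilon\|\bD\|_\infty$. The same lemma therefore yields
\begin{equation}\label{eq:two}
\rn{e_{\omega+\xi}(h_\xi-h_\omega)\nu}{m-2\eta}\leqs C\tau,\qquad\omega,\xi\in G .
\end{equation}

\textbf{Step 2.} Let $\omega,\omega'\in G$ satisfy $|\omega-\omega'|\leqs3\eta\Omega$, and put
\[
g=e_\omega(h_\omega-h_{\omega'})\in\cP_{\kappa+4\eta}.
\]
Use (\ref{eq:two}) for the pair $(\omega',\xi)$ and multiply by $e_{\omega-\omega'}\in\cP_{3\eta}$. This gives
\[
\rn{e_{\omega+\xi}(h_\xi-h_{\omega'})\nu}{m-5\eta}\leqs C\tau .
\]
Subtracting the measure in (\ref{eq:two}) eliminates $h_\xi$, so $\rn{e_\xi g\nu}{m-5\eta}\leqs C\tau$ for every $\xi\in G$. By Lemma \ref{lem:glue},
\[
\rn{g\nu}{\kappa+m-7\eta}\leqs C\tau .
\]

\textbf{Step 3.} Since $m\geqs12\eta$, the last band contains the spectrum of $\bar g$ with a margin $\eta\Omega$. The measure $|g|^2\nu$ is nonnegative, so Lemma \ref{lem:basic}(c),(a) gives
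\[
[\,|g|^2\nu\,]\leqs C\rn{\bar g\,g\nu}{\eta}\leqs C\|g\|_\infty\rn{g\nu}{\kappa+5\eta}\leqs C\tau\|\bD\|_\infty .
\]
The Cauchy--Schwarz inequality on each ball, together with $[\nu]\leqs1$, now shows that
\begin{equation}\label{eq:neighbor}
[(h_\omega-h_{\omega'})\nu]\leqs C(\tau\|\bD\|_\infty)^{1/2}.
\end{equation}

\textbf{Step 4.} Given $\omega\in G$, divide the segment from $0$ to $\omega$ into at most $1+1/\eta$ pieces of length at most $\eta\Omega$. Replace each division point by a nearest point of $G$. This gives a chain from $0$ to $\omega$ with steps of length at most $3\eta\Omega$. Summing (\ref{eq:neighbor}) along the chain and using $h_0=0$, we obtain $[h_\omega\nu]\leqs C(\tau\|\bD\|_\infty)^{1/2}$.

By (\ref{eq:one}) and Lemma \ref{lem:basic}(b),
\[
\rn{e_\omega\bD\nu}{m-\eta}\leqs C\tau+C(\tau\|\bD\|_\infty)^{1/2}.
\]
Lemma \ref{lem:basic}(b) also gives $\tau\leqs C\|\bD\|_\infty$, so the second term dominates the first up to a constant. Lemma \ref{lem:glue} completes the proof.
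\end{proof}

\begin{cor}\label{cor:dense}
In Theorem \ref{thm:cross}, suppose that $\nu$ is $\alpha$-dense. There are $C'$ and $\epsilon_0>0$, depending only on $d,\kappa,\eta,K,\alpha$, such that $\epsilon\leqs\epsilon_0$ implies
\[
\|\bD\|_\infty\leqs C'\rn{(\bD\wedge\bI)\nu}{m}.
\]
\end{cor}
\begin{proof}
Let $|\bD|$ attain its maximum at $x$. Bernstein's inequality, applied to the component of $\bD$ along $\bD(x)$, gives $|\bD|\geqs\frac12\|\bD\|_\infty$ on $B(x,\frac1{2\Omega})$. By Lemma \ref{lem:basic}(c),(a),
\[
\frac\alpha4\|\bD\|_\infty^2\leqs[\,|\bD|^2\nu\,]\leqs C\|\bD\|_\infty\rn{\bD\nu}{\kappa+\eta}.
\]
Theorem \ref{thm:cross} then gives $\|\bD\|_\infty\leqs C\alpha^{-2}\tau$. For small $\epsilon$, the term $\epsilon\|\bD\|_\infty$ in $\tau$ can be absorbed into the left side.
\end{proof}

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:convex} and \ref{thm:speckle}}\label{sec:proofs}

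In the first two proofs we write
\[
\bD=\hI-\bI,\qquad u=\hmu-\mu,\qquad\mathbf R=\hI\hmu-\bI\mu .
\]
Then $D_0=0$, $\|\bD\|_\infty\leqs2K$ and $[u]\leqs2$. Since $v\wedge v=0$ for every vector $v$,
\begin{equation}\label{eq:ident}
(\bD\wedge\bI)\hmu=\mathbf R\wedge\bI,\qquad(\bD\wedge\bI)\mu=\mathbf R\wedge\hI,\qquad\bI u=\mathbf R-\bD\hmu .
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

\textbf{Step 1.} We first show that, for any $(\hmu,\hI)\in\cM\times\mathcal I_K$ and $\kappa+12\eta\leqs r\leqs1$,
\begin{equation}\label{eq:holder}
\rn{u}{\kappa+r-6\eta}\leqs C\big(\rn{\mathbf R}{r}+\epsilon\big)^{1/2}.
\end{equation}
Put $s=\rn{\mathbf R}{r}+\epsilon$. By Lemma \ref{lem:basic}(b), $s\leqs C$. The first identity in (\ref{eq:ident}) gives $\rn{(\bD\wedge\bI)\hmu}{r-\kappa}\leqs2Ks$. Theorem \ref{thm:cross}, with $\nu=\hmu$ and $m=r-\kappa$, yields $\rn{\bD\hmu}{r-3\eta}\leqs Cs^{1/2}$. By the third identity, $\rn{\bI u}{r-3\eta}\leqs Cs^{1/2}$. Lemma \ref{lem:known} now gives (\ref{eq:holder}).

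A solution of (\ref{eq:blind}) has $\rn{\mathbf R}{1}\leqs2\sigma$. Taking $r=1$ proves (a).

\textbf{Step 2.} The second identity in (\ref{eq:ident}) gives
\begin{equation}\label{eq:crosssmall}
\rn{(\bD\wedge\bI)\mu}{1-\kappa}\leqs4K\sigma .
\end{equation}
Under the assumptions of (b), Corollary \ref{cor:dense} shows that $\|\bD\|_\infty\leqs C\sigma$, where $C$ now also depends on $\alpha$. The third identity and Lemma \ref{lem:basic}(b) give $\rn{\bI u}{1}\leqs C\sigma$. Lemma \ref{lem:known} proves (b). \qed

\subsection{Proof of Theorem \ref{thm:convex}}

\textbf{Step 1.} For every $\bJ\in\mathcal I_K$, Lemma \ref{lem:basic}(a) gives
\[
\rn{\bJ\wedge\bY-(\bJ\wedge\bI)\mu}{1-\kappa}\leqs2K\sigma .
\]
The choice $\bJ=\bI$ shows that the first minimum in (\ref{eq:convex}) is at most $2K\sigma$. The choice $\bJ=\hI$ then shows that (\ref{eq:crosssmall}) holds. By Theorem \ref{thm:cross},
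\[
\rn{\bD\mu}{1-3\eta}\leqs C(\sigma+\epsilon)^{1/2}.
\]

\textbf{Step 2.} Comparing $\hmu$ with $\mu$ in the second problem of (\ref{eq:convex}), we get
\begin{equation}\label{eq:misfit}
\rn{\mathbf R}{1-3\eta}\leqs\rn{\bD\mu}{1-3\eta}+2\sigma .
\end{equation}
Since $1-3\eta\geqs\kappa+12\eta$, estimate (\ref{eq:holder}) applies with $r=1-3\eta$. It gives $\rn{u}{\gamma}\leqs C(\sigma+\epsilon)^{1/4}$.

If $\mu$ is $\alpha$-dense and $\epsilon\leqs\epsilon_0$, then (\ref{eq:crosssmall}) and Corollary \ref{cor:dense} give $\|\bD\|_\infty\leqs C\sigma$. By (\ref{eq:misfit}) and (\ref{eq:ident}), $\rn{\bI u}{1-3\eta}\leqs C\sigma$. Lemma \ref{lem:known} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:speckle}}

We first show that the synthesis error can be squared at the price of a wider band for the coefficients.

\begin{lem}\label{lem:square}
If the patterns are $(\eta,K,\epsilon)$-diverse with $\eta\leqs1/4$ and $\epsilon\leqs1$, then they are $(4\eta,C,C\epsilon^2)$-diverse, where $C$ depends only on $d,\kappa,\eta,K$.
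\end{lem}
\begin{proof}
Fix $\omega\in G$ and let $f=\ba_\omega\cdot\bI-e_\omega\in\cP_{\kappa+\eta}$. Lemma \ref{lem:glue} with $r=3\eta$ gives $f=\sum_je_{\omega_j}f_j$, where $f_j\in\cP_{3\eta}$ and $\|f_j\|_\infty\leqs C\epsilon$. Set $\ba'_\omega=\ba_\omega-\sum_jf_j\ba_{\omega_j}\in\cP_{4\eta}$. Then $\|\ba'_\omega\|_\infty\leqs C$, and
\[
\ba'_\omega\cdot\bI-e_\omega=-\sum_jf_j\,(\ba_{\omega_j}\cdot\bI-e_{\omega_j})
\]
is bounded by $C\epsilon^2$.
\end{proof}

Let $N(l)$ be the number of pairs $(p,p')\in\Lambda^2$ with $p-p'=l$. Fix $0<\theta<\kappa$, and let $l\in\mathbb Z^d$ satisfy $|l|\leqs(\kappa-\theta)\Omega$. Every lattice point $p$ within $\theta\Omega/2$ of $l/2$ gives such a pair. Hence, for large $\Omega$,
\begin{equation}\label{eq:mult}
N(l)\geqs cN\quad\text{for }|l|\leqs(\kappa-\theta)\Omega,\qquad c=c(d,\theta)>0 .
\end{equation}
This also holds for $\kappa=1$.

\begin{proof}[Proof of Theorem \ref{thm:speckle}]
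Choose an integer $j$ with $2^{j-1}\geqs q$, and put $\theta=\min\{\kappa/4,\ 4^{-j}\eta/3\}$. Let $G$ be the set of lattice points with $|\omega|\leqs(\kappa-2\theta)\Omega$. For large $\Omega$, it satisfies Definition \ref{def:div}(i) with parameter $3\theta$. Constants below depend only on $d,\kappa,\eta,\beta,q$.

\textbf{Step 1.} Write a $\beta$-speckle as $I=\sum_{l\in\Lambda-\Lambda}X_le_l$, where $X_l=\sum_{p-p'=l}z_p\bar z_{p'}$. By (\ref{eq:var}),
\[
\E\Big|\sum_lc_lX_l\Big|^2\geqs(\beta N)^{-2}\sum_lN(l)|c_l|^2 .
\]
Thus the $X_l$ are linearly independent. Let $Z_l$ be the complex conjugates of the dual basis in their span. Inverting the inequality for the Gram matrix gives
\[
\E[Z_lX_{l'}]=\delta_{ll'},\qquad\E\Big|\sum_lc_lZ_l\Big|^2\leqs(\beta N)^2\sum_l\frac{|c_l|^2}{N(l)} .
\]
Let $n_\theta\geqs cN$ be the number of lattice points with $|k|\leqs\theta\Omega$. For $\omega\in G\setminus\{0\}$, define
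\[
a_\omega=\frac1{n_\theta}\sum_{|k|\leqs\theta\Omega}Z_{\omega+k}\,e_{-k}\in\cP_\theta .
\]
By (\ref{eq:mult}), for every $y$,
\[
\E[a_\omega(y)I(y)]=e_\omega(y),\qquad\E|a_\omega(y)|^2\leqs\frac{(\beta N)^2}{n_\theta\,cN}\leqs C .
\]
Also $\E I(y)^2\leqs2\beta^2$.

\textbf{Step 2.} Carry out this construction for each snapshot, using its own covariance, and put $\ba_\omega=T^{-1/2}(0,a_{\omega,1},\dots,a_{\omega,T})^\top$. The functions
\[
\ba_\omega\cdot\bI-e_\omega,\qquad|\ba_\omega|^2-\E|\ba_\omega|^2,\qquad|\bI|^2-\E|\bI|^2
\]
belong to $\cP_2$. At any fixed point, each is an average of $T$ independent centered variables. By (\ref{eq:hyper}) and the Cauchy--Schwarz inequality, these variables have $L^p$ norms at most $Cp^2$ for $p\geqs2$.

Apply (\ref{eq:weibull}) with $s=C_1\log\Omega/\sqrt T$, where $C_1\geqs1$. Since $T\geqs\log^2\Omega$, the probability that one such average exceeds $s$ in modulus is at most $4\exp(-c\sqrt{C_1}\log\Omega)$. By Bernstein's inequality, the supremum of an element of $\cP_2$ is at most twice its maximum over a fixed set of $C\Omega^d$ points. Take a union bound over these points and over $\omega\in G$, and choose $C_1$ large. With probability at least $1-1/\Omega$, the patterns are $(3\theta,C,C\log\Omega/\sqrt T)$-diverse.

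\textbf{Step 3.} Apply Lemma \ref{lem:square} $j$ times. This is allowed when $T/\log^2\Omega$ is large enough. The band parameter becomes $4^j\cdot3\theta\leqs\eta$, and the error becomes at most $C(\log^2\Omega/T)^{2^{j-1}}$. This proves the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:critical}}\label{sec:proofcrit}

In this section $\kappa=1$, and constants depend only on $d,\alpha,\eta,\beta$. Note that $\dim\cP_2\leqs CN$. We write $x_-=\max(-x,0)$.

Let $P$ be the orthogonal projection onto $\cP_1$. For $\rho\in\mathcal D_\alpha$, the operator $H_\rho f=P(\rho f)$ on $\cP_1$ is self-adjoint with spectrum in $[\alpha,1]$. For $\rho,\hrho\in\mathcal D_\alpha$, put
\[
\cL=H_{\hrho}^{-1}H_\rho .
\]
Thus $\cL I$ is the pattern under which $\hrho$ gives the same snapshot as $\rho$ gives under $I$. The operator $\cL$ preserves real functions, has norm at most $1/\alpha$, and satisfies
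\begin{equation}\label{eq:L}
\int f\,(\cL g)\,\hrho\,dy=\int fg\,\rho\,dy,\qquad f,g\in\cP_1 .
\end{equation}
For $l\in\Lambda-\Lambda$ and $x\in\mathbb T^d$, define
\[
b_l=e_{-l}\,\cL e_l,\qquad A_x=\big(b_{p-p'}(x)\big)_{p,p'\in\Lambda}.
\]
Since $N(l)\leqs N$, and since the functional $f\mapsto\cL f(x)$ has squared norm at most $\alpha^{-2}\dim\cP_1$,
\begin{equation}\label{eq:Abound}
|A_x|^2=\sum_lN(l)\,|\cL e_l(x)|^2\leqs CN^2 .
\end{equation}
Let $\Pi$ be the orthogonal projection of $\mathbb C^\Lambda$ onto the vectors whose entries sum to zero.

\subsection{Lemmas on dark spots}

\begin{lem}\label{lem:dark}
If a $\beta$-speckle $I$ satisfies $\E\|(\cL I)_-\|_1\leqs\delta$ with $\delta>0$, then
\[
\int|\Pi A_x\Pi|^2\,dx\leqs CN^2\delta^{1/2}.
\]
\end{lem}
\begin{proof}
By (\ref{eq:Abound}), we may assume that $\delta\leqs1$.

\textbf{Step 1.} Consider the Hermitian form $Q_x(E)=\cL(|E|^2)(x)$. In the orthonormal coordinates $E=\sum_pw_pe_p/e_p(x)$, we have
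\[
Q_x(E)=\sum_{p,p'}b_{p-p'}(x)\,w_p\bar w_{p'},\qquad E(x)=\sum_pw_p .
\]
Let $E$ be the Gaussian field of $I$, and put $v(x)=\E I(x)\in[\beta^{-1},\beta]$. Decompose
\[
E=\zeta k_x+E^x,\qquad\zeta=E(x)/\sqrt{v(x)},\qquad k_x=\E[\bar\zeta E].
\]
Here $\zeta$ is a standard complex Gaussian variable, and $E^x$ is independent of $\zeta$ and vanishes at $x$. Since $\|k_x\|_2^2\leqs\beta/N$, estimate (\ref{eq:Abound}) gives $|Q_x(k_x)|\leqs C$.

Apply Jensen's inequality to the uniform phase of $\zeta$, and restrict to the event $|\zeta|^2\leqs s$, where $0<s\leqs1$. We obtain
\[
\E\,Q_x(E)_-\geqs\E\big(|\zeta|^2Q_x(k_x)+Q_x(E^x)\big)_-\geqs(1-e^{-s})\big(\E\,Q_x(E^x)_--Cs\big).
\]
Integrating in $x$ and taking $s=\delta^{1/2}$ gives
\begin{equation}\label{eq:neg}
\int\E\,Q_x(E^x)_-\,dx\leqs C\delta^{1/2}.
\end{equation}

\textbf{Step 2.} The kernel
\[
S(x,y)=v(x)\,\E|E^x(y)|^2=v(x)v(y)-\big|\E[E(y)\overline{E(x)}]\big|^2
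\]
belongs to $\cP_1$ in each variable and vanishes for $x=y$. Write it as a finite sum $\sum_jf_j(x)g_j(y)$ with $f_j,g_j\in\cP_1$. By (\ref{eq:L}),
\[
\int v(x)\,\E Q_x(E^x)\,\hrho(x)\,dx=\sum_j\int f_j\,(\cL g_j)\,\hrho\,dx=\int S(x,x)\rho(x)\,dx=0 .
\]
The weight $v\hrho$ lies in $[\alpha/\beta,\beta]$. The positive part of $Q_x(E^x)$ is therefore controlled on average by its negative part, and (\ref{eq:neg}) yields
\begin{equation}\label{eq:abs}
\int\E|Q_x(E^x)|\,dx\leqs C\delta^{1/2}.
\end{equation}

\textbf{Step 3.} The field $E^x$ has the law of $E$ conditioned on $E(x)=0$. Its covariance on this hyperplane is the inverse of the compression of $\Sigma^{-1}$, so its eigenvalues are at least $1/(\beta N)$. In the coordinates $w$, the hyperplane is the range of $\Pi$. By (\ref{eq:var}) and (\ref{eq:hyper}),
\[
|\Pi A_x\Pi|\leqs CN\,\E|Q_x(E^x)| .
\]
Multiply by the bound $|\Pi A_x\Pi|\leqs CN$, integrate, and use (\ref{eq:abs}).
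\end{proof}

\begin{lem}\label{lem:tri}
We have
\[
\sum_lN(l)^3\,\|b_l-Pb_l\|_2^2\leqs24N^2\int|\Pi A_x\Pi|^2\,dx .
\]
\end{lem}
\begin{proof}
Fix $k$ with $|k|>\Omega$, and let $c_l$ be the coefficient of $e_k$ in $b_l$. If $c_l\neq0$, then $|k+l|\leqs\Omega$, and hence $k\cdot l<0$. List $\Lambda$ as $p_1,\dots,p_N$ in increasing order of $k\cdot p$, breaking ties lexicographically. The matrix $B=(c_{p_i-p_j})$ is then strictly upper triangular. For $j'\leqs i<j\leqs i'$, it follows that
\[
B_{ij}=B_{ij}-B_{ij'}-B_{i'j}+B_{i'j'} .
\]
The squared moduli of the right side, summed over all quadruples of indices, add up to $4N^2|\Pi B\Pi|^2$. Therefore
\[
\sum_{i<j}i\,(N+1-j)\,|B_{ij}|^2\leqs4N^2|\Pi B\Pi|^2 .
\]
Our ordering is invariant under translation. So, for fixed $l$, the $s$-th of the $N(l)$ pairs with $p_i-p_j=l$ has $i\geqs s$ and $N+1-j\geqs N(l)+1-s$. Since $\sum_{s=1}^ns(n+1-s)\geqs n^3/6$,
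\[
\sum_lN(l)^3|c_l|^2\leqs24N^2|\Pi B\Pi|^2 .
\]
Up to the ordering of the indices, $B$ is the coefficient of $e_k$ in $x\mapsto A_x$. Sum over $|k|>\Omega$ and use Parseval's identity.
\end{proof}

\begin{lem}\label{lem:lln}
With probability at least $1-1/T$, for all $\rho,\hrho\in\mathcal D_\alpha$,
\[
\frac1T\sum_{t=1}^T\E\|(\cL I_t)_-\|_1\leqs\frac1T\sum_{t=1}^T\|(\cL I_t)_-\|_1+\frac{C\log T}{\sqrt T},
\]
where the expectation is taken with $\cL$ held fixed.
\end{lem}
\begin{proof}
Put $M=4\beta\log T$ and $I_t'=\min(I_t,M)$. The value $I_t(x)$ is exponentially distributed with mean at most $\beta$, so $\E\|I_t-I_t'\|_2\leqs CT^{-2}$. By Markov's inequality, $T^{-1}\sum_t\|I_t-I'_t\|_2\leqs C/T$ with probability at least $1-1/(2T)$. It is therefore enough to bound $\E F_{\cL}-F_{\cL}$ uniformly in $\cL$, where
\[
F_{\cL}=\frac1T\sum_{t=1}^T\|(\cL PI'_t)_-\|_1 .
\]
The map $z\mapsto\min(|z|^2,M)$ is $2\sqrt M$-Lipschitz on $\mathbb C$. Hence $F_{\cL}$ is $C\sqrt{M/(NT)}$-Lipschitz in the underlying standard Gaussian variables. By (\ref{eq:conc}), for each fixed $\cL$,
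\[
\mathbb P\big(\E F_{\cL}-F_{\cL}>C_1\log T/\sqrt T\big)\leqs\exp(-cC_1^2N\log T).
\]
The pairs $(H_\rho,H_{\hrho})$, with the maximum of the two operator norms, lie in the unit ball of a real normed space of dimension at most $CN$. By volume comparison, the set of these pairs contains a $1/T$-net with at most $(3T)^{CN}$ elements. Moving to a nearest point of the net changes $\cL$ by at most $C/T$, and changes $F_{\cL}$ and $\E F_{\cL}$ by at most $CM/T$. For large $C_1$, a union bound over the net fails with probability at most $1/(2T)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:critical}}

\textbf{Step 1.} Testing a measure $\nu$ against $\overline{P\nu}$ shows that $\|P\nu\|_2\leqs\rn{\nu}{1}$. A solution of (\ref{eq:positive}) therefore satisfies $\|H_{\hrho}\hI-H_\rho\bI\|_2\leqs2\sigma$. With $w=\rho-\hrho$, this gives
\[
\|Pw\|_2\leqs2\sigma,\qquad\|\hI-\cL\bI\|_2\leqs2\sigma/\alpha .
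\]
Since $\widehat I_t\geqs0$, we have $T^{-1}\sum_t\|(\cL I_t)_-\|_1\leqs2\sigma/\alpha$. On the event of Lemma \ref{lem:lln}, the law of at least one snapshot satisfies the hypothesis of Lemma \ref{lem:dark} with $\delta=C(\sigma+\log T/\sqrt T)$. Put $\pi_l=N(l)^3/N^4$, and note that $\sum_l\pi_l\leqs1$. Lemmas \ref{lem:dark} and \ref{lem:tri} give
\begin{equation}\label{eq:high}
\sum_l\pi_l\,\|b_l-Pb_l\|_2^2\leqs C\delta^{1/2}.
\end{equation}

\textbf{Step 2.} Let $P_l$ be the orthogonal projection onto the span of the $e_k$ with $|k+l|\leqs\Omega$. The function $g=b_l-1$ lies in its range, and (\ref{eq:L}) gives $P_l(\hrho g)=P_lw$. Take the inner product with $Pg$, which also lies in the range of $P_l$. We obtain
\[
\alpha\|Pg\|_2^2\leqs\int|Pg|^2\hrho\,dy\leqs\|Pg\|_2\big(\|Pw\|_2+\|g-Pg\|_2\big).
\]
As $g-Pg=b_l-Pb_l$, it follows that
\[
\|P_lw\|_2\leqs\|g\|_2\leqs C\big(\sigma+\|b_l-Pb_l\|_2\big).
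\]
By (\ref{eq:high}) and $\sigma\leqs1$,
\begin{equation}\label{eq:final}
\sum_l\pi_l\,\|P_lw\|_2^2\leqs C\delta^{1/2}.
\end{equation}

\textbf{Step 3.} Let $|k|\leqs(2-\eta)\Omega$. For large $\Omega$, there are at least $cN$ lattice points $l$ with $|l+k/2|\leqs\eta\Omega/4$. Each satisfies $|k+l|\leqs\Omega$ and $|l|\leqs(1-\eta/4)\Omega$, so $\pi_l\geqs c/N$ by (\ref{eq:mult}). Thus the squared coefficient of $e_k$ in $w$ appears on the left side of (\ref{eq:final}) with total weight at least $c$. The theorem follows. \qed

\appendix

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

With $P$ and $H_{\hrho}$ as in Section \ref{sec:proofcrit}, define
\[
\hI=\bI+H_{\hrho}^{-1}P\big((\rho-\hrho)\bI\big).
\]
The correction is real and lies in $\cP_1\subset\cP_\kappa$. Its zeroth component vanishes, because $P(\rho-\hrho)=0$. Moreover,
\[
P(\hrho\,\hI)=P(\hrho\,\bI)+P\big((\rho-\hrho)\bI\big)=P(\rho\,\bI).
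\]
The norm estimate follows from $\|H_{\hrho}^{-1}\|\leqs1/\alpha$. \qed

\section{Some estimations}

Let $z$ be a centered circular complex Gaussian vector with covariance $\Sigma$, and let $B$ be any square matrix of the same size. Wick's formula gives
\begin{equation}\label{eq:var}
\E|z^*Bz|^2\geqs\operatorname{Var}(z^*Bz)=|\Sigma^{1/2}B\Sigma^{1/2}|^2\geqs\lambda_{\min}(\Sigma)^2|B|^2 .
\end{equation}

If $X$ is a polynomial of degree at most two in jointly Gaussian variables, then hypercontractivity \cite[Chapter 5]{janson} gives, with an absolute constant $C$,
\begin{equation}\label{eq:hyper}
\|X\|_{L^p}\leqs Cp\,\|X\|_{L^2}\quad(p\geqs2),\qquad\|X\|_{L^2}\leqs C\|X\|_{L^1}.
\end{equation}

Let $X_1,\dots,X_T$ be independent centered complex variables with $\|X_t\|_{L^p}\leqs bp^2$ for all $p\geqs2$. The Bernstein inequality for sub-exponential variables of order $1/2$ \cite{gss}, applied to the real and imaginary parts, gives a constant $c=c(b)>0$ such that
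\begin{equation}\label{eq:weibull}
\mathbb P\Big(\Big|\frac1T\sum_{t=1}^TX_t\Big|>s\Big)\leqs4\exp\big(-c\min\{Ts^2,\sqrt{Ts}\}\big),\qquad s>0 .
\end{equation}

Finally, if $F$ is a real $\ell$-Lipschitz function of a standard Gaussian vector, then \cite[Chapter 5]{blm}
\begin{equation}\label{eq:conc}
\mathbb P(\E F-F>s)\leqs\exp\big(-s^2/(2\ell^2)\big),\qquad s>0 .
\end{equation}

\end{document}
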